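# Sharp approximation rates for moving maxima and structured logistic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moving maxima are known to be dense among stationary max-stable processes. This paper determines how many coefficients they need. Fix a rectangular window of $d$ sites in $\mathbb Z^k$, with at least three sites along each axis. To reproduce the law of a stationary max-stable field on this window within Kolmogorov distance $\varepsilon$, a number of nonzero coefficients of order $\varepsilon^{-(k+1-1/d)}$ is sufficient and, in the worst case, necessary. The same holds for generalized logistic models driven by a positive stable moving average. One explicit field attains this exponent as $\varepsilon\to0$. For time series, the worst-case order is $\varepsilon^{-(2-1/d)}$ for $d\ge3$ consecutive values, but only $\varepsilon^{-1}$ for two consecutive values. Constants depend on the window.

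## 1. Introduction

Parametric families of extreme value distributions are often justified by a denseness theorem. Fougères, Mercadier and Nolan [6] proved such theorems for discrete spectral measures, generalized logistic mixtures and piecewise polynomial spectral densities. Their main tool is a bound on the Kolmogorov distance in terms of scale functions, of which Hashorva [9] has given a sharper version for unit margins.

For temporal and spatial data, [6, Section 3.4] considers structured versions of the first two classes, in which one finite array of coefficients is translated over a lattice. These are the moving maxima and the stable mixture models of Fougères, Nolan and Rootzén [7]. Approximation of stationary extreme value processes by moving extremes goes back to Deheuvels [5], and was developed in the multivariate setting by Smith and Weissman [13]. Hall, Peng and Yao [8] showed that a stationary process with extreme value finite-dimensional distributions can be approximated arbitrarily closely by a moving maximum. To our knowledge, the number of coefficients required has not been determined.

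The purpose of this paper is to find that number. On a rectangular window of $d$ sites in $\mathbb Z^k$ whose sides are at least three, its worst-case order is
$$\varepsilon^{-\kappa},\qquad \kappa=k+1-\frac1d,$$
for both structured classes, with no logarithmic factor. Thus for $d\ge3$ consecutive values of a time series, the best error that can be guaranteed with $m$ coefficients is of order $m^{-d/(2d-1)}$. The formula fails for $d=2$, where the order is $m^{-1}$.

The main contribution is the lower bound. It cannot come from counting atoms of the spectral measure, since an unstructured model reaches the same accuracy with $o(1/\varepsilon)$ atoms. We construct a field whose law on the window encodes local rules, and show that any good approximation must obey them on average. The rules force the array of coefficients to contain many small peaks, each followed by its own comb of about $\varepsilon^{-k}$ sites. Forcing large structures by local rules is a familiar idea in the theory of tilings; see Robinson [11]. Here the rules must survive an error measured only through the distribution function.

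Section 2 presents the models and two general tools. Section 3 constructs the comb fields and states their properties. The approximation rates are given in Section 4, and the proofs are collected in Section 5.

## 2. Dependence on a window

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb Z^k$. The window is
$$W=\prod_{j=1}^k\{1-n_j,\dots,0\},\qquad d=n_1\cdots n_k\ge2 .$$
The letters $c$ and $C$ denote positive constants that depend only on $W$ and may change from line to line.

A *standard field* is a stationary max-stable field on $\mathbb Z^k$ with unit Fréchet margins. Other extreme value margins are obtained by an increasing transformation, which leaves Kolmogorov distances unchanged.

### 2.1. Scale function and exponent measure

Let $X$ be max-stable, with Fréchet margins of shape one and location zero. Its scale function on $W$ is
$$\sigma_X(u)=-\log P\Big(\max_{t\in W}u_tX_t\le1\Big)=\int\max_{t\in W}u_tw_t\;\nu(dw),\qquad u\in\mathbb R_+^W. \tag{1}$$
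By de Haan and Resnick [4], one may take for $\nu$ a finite measure on the $\ell_1$ unit simplex, called the spectral measure. We also allow any other measure on $\mathbb R_+^W$ satisfying (1). The exponent measure is
$$\mu_X(B)=\int \operatorname{Leb}\{z>0:\ w/z\in B\}\,\nu(dw),\qquad B\subset\mathbb R_+^W\setminus\{0\}. \tag{2}$$
It satisfies $\mu_X\{x:x\not\le y\}=\sigma_X(1/y)$ for $y\in(0,\infty]^W$.

We use the distances
$$\Delta(X,Y)=\sup_{x\in\mathbb R^W}|P(X_W\le x)-P(Y_W\le x)|,\qquad \|\sigma_X-\sigma_Y\|=\sup_{u\in[0,1]^W}|\sigma_X(u)-\sigma_Y(u)|.$$
A *box* is a set $\{x\in\mathbb R_+^W: l_t<x_t\le r_t \text{ for all } t\}$, where $l_t\in\{-\infty\}\cup(0,\infty)$, $r_t\in(0,\infty]$, $l_t<r_t$, and at least one $l_t$ is positive. The next lemma is elementary. Part (a) is a form of [6, Theorem 2]; see also [9].

**Lemma 1.** *Let $X$ be a standard field, and let $Y$ be max-stable with Fréchet margins of shape one and location zero.*

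(a) *If $Y$ has unit margins, then $\Delta(X,Y)\le\|\sigma_X-\sigma_Y\|$.*

(b) *If $\Delta(X,Y)\le1/10$, then $\|\sigma_X-\sigma_Y\|\le4d\,\Delta(X,Y)$.*

(c) *If $B$ is a box whose smallest positive endpoint is $l$, then $|\mu_X(B)-\mu_Y(B)|\le2^d\|\sigma_X-\sigma_Y\|/l$.*

### 2.2. Structured models

A *filter* is a nonzero, finitely supported function $a:\mathbb Z^k\to[0,\infty)$. We write $\#a$ for the number of its nonzero coefficients and $|a|_1$ for their sum.

Let the $Z_s$ be independent unit Fréchet variables. For $0<\alpha<1$, let the $T_s$ be independent positive stable variables with $Ee^{-vT_s}=e^{-v^\alpha}$, independent of the $Z_s$. Up to a power transformation and a reparametrization, the lattice models of [6, Section 3.4] and [7] are
$$Y^{a,0}_t=\max_s a(t-s)Z_s,\qquad Y^{a,\alpha}_t=\Big(Z_t\sum_s a(t-s)^{1/\alpha}T_s\Big)^{\alpha}.$$
The first is a moving maximum and the second a generalized logistic model. Their scale functions are
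$$\sigma_a(u)=\sigma_{a,0}(u)=\sum_{s}\max_{t\in W}u_ta(s+t),\qquad \sigma_{a,\alpha}(u)=\sum_s\Big(\sum_{t\in W}\{u_ta(s+t)\}^{1/\alpha}\Big)^{\alpha}.$$
Both have marginal scale $|a|_1$, which is not required to equal one. Since $\sigma_a\le\sigma_{a,\alpha}\le d^\alpha\sigma_a$,
$$\|\sigma_{a,\alpha}-\sigma_a\|\le\alpha\,|a|_1\,d\log d. \tag{3}$$

### 2.3. Control by finitely many integrals

For the upper bound, we need a short list of integrals that nearly determines a scale function. The proof combines adaptive dyadic partitions, as in Birman and Solomyak [2], with moment matching on cells, as used for zonoids by Bourgain and Lindenstrauss [3].

**Lemma 2.** *Let $Q\subset\mathbb R_+^n$ be a product of $n$ intervals of length $h$, let $\nu$ be a finite measure on $Q$, and let $\eta>0$. There are at most $C_n\{1+(h\nu(Q)/\eta)^{1-1/n}\}$ bounded Borel functions on $Q$ with the following property. Every finite positive measure $\nu'$ on $Q$ that gives them the same integrals as $\nu$ satisfies*
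$$\Big|\int\max_i u_iw_i\,(\nu-\nu')(dw)\Big|\le\eta\qquad\text{for all }u\in[0,1]^n.$$

## 3. Comb fields

Throughout this section, $n_j\ge3$ for every $j$.

### 3.1. Construction

Let $b,R\ge10$ be powers of ten, and put $q=1-1/R$. Define
$$g(0)=1,\qquad g(2r-1)=\frac{q^{r-1}}{bR},\qquad g(2r)=\frac{q^{r-1}}{R}\qquad(r\ge1),$$
so that $\sum_{r\ge1}g(2r)=1$.

For $1\le j\le k$, a site belongs to *generation $j$* if it has the form $(t_1,\dots,t_j,0,\dots,0)$, with $t_1,\dots,t_j\ge1$ and $t_1,\dots,t_{j-1}$ even. The first generation is a half-line. Every second site on it carries a perpendicular half-line, and so on.

Let $\zeta_t$, $t\in W$, be independent and uniform on $[1,1.1]$. The random *pattern* with parameters $(b,R)$ is
$$F(t)=\begin{cases}\zeta_t,& t\in W\setminus\{0\},\\ b^2\zeta_0\,g(t_1)\cdots g(t_k),& t=0\text{ or }t\text{ belongs to some generation},\\ 0,&\text{otherwise.}\end{cases}$$
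Each generation has total mass $(1+1/b)F(0)$, so $b^2\le E|F|_1\le Cb^2$.

Now take finitely or countably many patterns $F_i$, with parameters $(b_i,R_i)$ and weights $p_i>0$ summing to one. Assume that
$$\text{all the numbers } b_i^{-2},\ b_i^{-1},\ b_i,\ b_iR_i \text{, over all } i\text{, are distinct.} \tag{4}$$
Consider a Poisson process of triples $(s,z,f)$ whose intensity is the product of counting measure on $\mathbb Z^k$, Lebesgue measure on $(0,\infty)$, and $\sum_ip_i\operatorname{Law}(F_i)/E|F_i|_1$. The *comb field* is
$$X_t=\sup_{(s,z,f)} f(s+t)/z.$$
This is a mixed moving maximum, as in Schlather [12]. It is a standard field, with
$$\sigma_X(u)=\sum_i\frac{p_i}{E|F_i|_1}\,E\sum_s\max_{t\in W}u_tF_i(s+t). \tag{5}$$

For the rest of this section, fix a comb field $X$ and select one of its components. Denote its pattern, parameters and weight by $F$, $(b,R)$ and $p$.

### 3.2. Local rules

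A *rule* is one of the following quadruples $(j,\beta,j',\gamma)$.

| Type | $j$ | $\beta$ | $j'$ | $\gamma$ |
|---|---|---|---|---|
| starting | $1$ | $b^{-2}$ | $1$ | $1/(bR)$ |
| starting | $1,\dots,k-1$ | $1/b$ | $j+1$ | $1/(bR)$ |
| continuing | $1,\dots,k$ | $bR$ | $j$ | $b$ |
| continuing | $1,\dots,k$ | $1/b$ | $j$ | $q/b$ |
| continuing | $1,\dots,k$ | $b$ | $j$ | $b$ |

In the patterns, rough knowledge of one ratio determines the next ratio exactly.

**Lemma 3.** *Let $(j,\beta,j',\gamma)$ be a rule. Suppose that, for some component $i$ and site $x$, we have $F_i(x)>0$ and $\beta/4<F_i(x-e_j)/F_i(x)<4\beta$. Then $i$ is the selected component and $F_i(x+e_{j'})=\gamma F_i(x)$. If $\beta=b^{-2}$, then also $x=0$.*

Let $a$ be any filter. Put $\delta=\|\sigma_X-\sigma_a\|$ and
$$P(j,\beta)=\{x:\ a(x)>0,\ \ \beta/2\le a(x-e_j)/a(x)\le2\beta\}.$$
The filter inherits the rules, with a total defect that is linear in $\delta$.

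**Lemma 4.** *For every rule $(j,\beta,j',\gamma)$,*
$$\sum_{x\in P(j,\beta)}a(x)\min\Big\{1,\Big|\frac{a(x+e_{j'})}{\gamma\,a(x)}-1\Big|\Big\}\le\begin{cases}Cb^2R\,\delta&\text{for a starting rule},\\ Cb\,\delta&\text{for a continuing rule}.\end{cases}$$

### 3.3. Size of an approximating filter

For a set $S$ of sites, let $M(S)=\sum_{x\in S}a(x)$ and $A(S)=\max_{x\in S}a(x)$, with $A(\emptyset)=0$. Put $P_0=P(1,b^{-2})$ and $P_j=P(j,1/b)$ for $1\le j\le k$.

The first lemma below finds many small peaks in the filter. The second shows that each generation makes the coefficients about $R$ times smaller, while keeping a fixed share of their sum.

**Lemma 5.** *If $\delta\le1/R$, there is $S_0\subset P_0$ such that*
$$M(S_0)\ge cp-Cb^2\delta,\qquad A(S_0)\le Cb^2R^{-(1-1/d)}.$$

**Lemma 6.** *For $1\le j\le k$ and $S\subset P_{j-1}$, there is $S^+\subset P_j$ such that*
$$M(S^+)\ge M(S)/6-Cb^2R\,\delta,\qquad A(S^+)\le2A(S)/R.$$

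**Proposition 1.** *There is $c_0>0$, depending only on $W$, such that for every filter $a$ and every $\alpha\in[0,1)$,*
$$\Delta(X,Y^{a,\alpha})\le\frac{c_0\,p^3}{b^4R}\quad\Longrightarrow\quad \#a\ge\frac{c\,p}{b^2}\,R^{\kappa}.$$

## 4. Rates of approximation

Recall that $\kappa=k+1-1/d$. We begin with the upper bound, which holds for every rectangular window.

**Theorem 1.** *Let $X$ be a standard field and $0<\varepsilon\le1$. There is a filter $a$ with $|a|_1=1$, supported in a cube of at most $C\varepsilon^{-\kappa}$ sites, such that $\Delta(X,Y^{a,\alpha})\le\varepsilon$ for all $0\le\alpha\le c\varepsilon$.*

The main result is that this order cannot be improved when all sides are at least three. The shape of the support, the marginal scale and the index $\alpha$ may all be chosen freely.

**Theorem 2.** *Assume $n_j\ge3$ for every $j$. For every sufficiently small $\varepsilon>0$, there is a comb field $X$ such that, for all filters $a$ and all $\alpha\in[0,1)$,*
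$$\Delta(X,Y^{a,\alpha})\le\varepsilon\quad\Longrightarrow\quad\#a\ge c\,\varepsilon^{-\kappa}.$$

The field in Theorem 2 depends on $\varepsilon$. The exponent is also attained by a single field.

**Theorem 3.** *Assume $n_j\ge3$ for every $j$. Let $X$ be the comb field with $p_i=2^{-i}$, $b_i=10^{2i-1}$ and $R_i=10^{2i^2-1}$, $i\ge1$. For all sufficiently small $\varepsilon>0$, all filters $a$ and all $\alpha\in[0,1)$,*
$$\Delta(X,Y^{a,\alpha})\le\varepsilon\quad\Longrightarrow\quad\#a\ge\varepsilon^{-\kappa}\exp\{-C\sqrt{\log(1/\varepsilon)}\}.$$

**Remark 1.** A maximum of finitely many independent moving maxima has the same law on $W$ as a single one, obtained by placing the filters far apart. Theorems 2 and 3 therefore also apply to the scalar processes with several driving sequences in [5,13], with $\#a$ replaced by the total number of nonzero coefficients.

**Remark 2.** Lemma 2 and Richter's theorem, recalled in Section 5, show that $O(\varepsilon^{-(1-1/d)})$ freely placed spectral atoms give accuracy $\varepsilon$. For the fields of Theorem 2, the requirement that the atoms be the translates of one filter thus costs a factor of order at least $\varepsilon^{-k}$.

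Each rule involves three sites, so some restriction on $W$ is to be expected. For two consecutive values of a time series, $\kappa=3/2$ is indeed not the right exponent.

**Theorem 4.** *Let $k=1$, $d=2$ and $0<\varepsilon\le1/16$.*

(a) *For every standard field $X$, there is a filter $a$ with $|a|_1=1$, supported in an interval of at most $C/\varepsilon$ sites, such that $\Delta(X,Y^{a,\alpha})\le\varepsilon$ for all $0\le\alpha\le c\varepsilon$.*

(b) *If $X$ is the completely dependent standard field and $\Delta(X,Y^{a,\alpha})\le\varepsilon$ for some $\alpha\in[0,1)$, then $\#a\ge1/(32\varepsilon)$.*

This settles the worst-case order for any fixed number of consecutive values of a time series. We make no claim of sharpness for spatial windows with a side shorter than three, or about the dependence of the constants on $W$.

## 5. Proofs

**Proof of Lemma 1.** (a) Both scale functions are at least $\|u\|_\infty$. By homogeneity,
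$$|e^{-\sigma_X(u)}-e^{-\sigma_Y(u)}|\le\|\sigma_X-\sigma_Y\|\,\|u\|_\infty e^{-\|u\|_\infty}\le\|\sigma_X-\sigma_Y\|.$$

(b) Take $u\in(0,1]^W$ and evaluate both distribution functions at $\sigma_X(u)/u$. This gives $|e^{-1}-e^{-\sigma_Y(u)/\sigma_X(u)}|\le\Delta(X,Y)$. Since $e^{-1}-1/10>1/4$, taking logarithms yields $|\sigma_Y(u)/\sigma_X(u)-1|\le4\Delta(X,Y)$. We conclude using $\sigma_X(u)\le d$ and continuity.

(c) Expand $1_B(x)=\prod_t(1\{x_t\le r_t\}-1\{x_t\le l_t\})$. The result is a signed sum of at most $2^d$ indicators $1\{x\le y\}$ with $y\in[l,\infty]^W$. The signs sum to zero because $0\notin B$. Hence $\mu_X(B)$ is a signed sum of at most $2^d$ values $\sigma_X(1/y)$, and the same formula holds for $Y$. The claim follows by homogeneity. □

**Proof of Lemma 2.** Constants in this proof depend only on $n$. We argue by induction on $n$. For $n=1$, the function $w\mapsto w$ suffices. Let $n\ge2$.

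*Reduction to the simplex.* Let $\pi(w)=w/|w|_1$. Replacing $\nu$ by the image of $|w|_1\nu(dw)$ under $\pi$ preserves the integrals of $\max_iu_iw_i$. A test function $\varphi$ on the simplex corresponds to $|w|_1\varphi(\pi(w))$ on $Q$, taken to be zero at the origin.

Let $w^*$ be the upper corner of $Q$ and $r=|w^*|_1$. The new measure has mass at most $r\nu(Q)$. Moreover $|\pi(w)-\pi(w^*)|_1\le2nh/r$ on $Q\setminus\{0\}$, so $\pi(Q\setminus\{0\})$ lies in a cube of side $4nh/r$. The product of side and mass grows by a factor of at most $4n$. We may therefore assume that $\nu$ and $\nu'$ are carried by the intersection of $Q$ with the unit simplex.

*Choice of the functions.* Partition $Q$ into dyadic cubes of side $h_j=2^{-j}h$. Their nonempty intersections with the simplex are the *cells of level $j$*. There are at most $C2^{j(n-1)}$ of them.

Let $J\ge0$ be the least integer with $h\nu(Q)/\eta\le2^{Jn}$, and put
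$$\eta_j=\eta\,2^{-|j-J|/n},\qquad K_j=2^{Jn-j+|j-J|/n}.$$
Give a cell $D$ of level $j$ the weight $\omega(D)=h_j\nu(D)/\eta_j$, and call it *heavy* if $\omega(D)>1$. The weights at level $j$ sum to at most $K_j$. Since $K_j\to0$, only finitely many cells are heavy.

Let $\mathcal D_0$ consist of the cell of level zero. For $j\ge1$, let $\mathcal D_j$ consist of the children of the heavy cells of level $j-1$. Then
$$|\mathcal D_j|\le C\min\{2^{j(n-1)},K_j\}.$$
For each $D\in\mathcal D_j$, include $1_D$ in the list. For each coordinate $i$, apply the induction hypothesis, with accuracy $\eta_j$, to the image of $\nu|_D$ under deletion of coordinate $i$. Include the resulting functions, composed with this deletion and multiplied by $1_D$.

Put $\vartheta=(n-2)/(n-1)$. By concavity, the number of functions used at level $j$ is at most
$$C\big(|\mathcal D_j|+|\mathcal D_j|^{1-\vartheta}K_j^\vartheta\big)\le C\min\{K_j,\,2^jK_j^\vartheta\}.$$
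We have
$$K_j=2^{J(n-1)}\,2^{-(j-J)(1-1/n)}\quad(j\ge J),\qquad 2^jK_j^\vartheta=2^{J(n-1)}\,2^{-2(J-j)/(n(n-1))}\quad(j<J).$$
The total number is therefore at most $C2^{J(n-1)}$, which has the required order.

*The error.* Fix $u\in[0,1]^n$. Call a cell *critical* if, for every $i$, it contains a point at which $u_iw_i>\max_{i'\ne i}u_{i'}w_{i'}$. We claim that each level has at most $C$ critical cells.

If a critical cell exists, all the $u_i$ are positive. Choose $l$ with $u_l$ minimal, and put $v_i=u_l/u_i\in(0,1]$ and $v=\sum_iv_i\ge1$. On a critical cell of level $j$, each function $w_i-v_iw_l$ with $i\ne l$ takes both signs. Hence $|w_i-v_iw_l|\le2h_j$ throughout the cell. Summing over $i$ gives $|w_l-1/v|\le2nh_j$, and so $|w_i-v_i/v|\le(2n+2)h_j$ for all $i$. All critical cells of level $j$ thus lie within distance $Ch_j$ of one point, which proves the claim.

Starting from level zero, split every cell that is both heavy and critical. This ends with a finite partition that has at most $C$ cells at each level $j$, all in $\mathcal D_j$. Consider one of them, $D$.

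- If $D$ is not critical, some coordinate can be omitted from the maximum on $D$. The error on $D$ is at most $\eta_j$ by the induction hypothesis.
- If $D$ is not heavy, we use $\nu(D)=\nu'(D)$. The integrand oscillates by at most $h_j$ on $D$, so the error is at most $h_j\nu(D)\le\eta_j$.

The total error is at most $C\sum_j\eta_j\le C\eta$. Replacing $\eta$ by $\eta/C$ completes the induction. □

**Proof of Lemma 3.** Consider any pattern $F$, with its own parameters $(b,R)$, and a site $x$ with $F(x)>0$. The ratio $F(x-e_j)/F(x)$ is as follows.

- For $x\in W\setminus\{0\}$, it is zero or within a factor $1.1$ of $1$.
- For $x=0$, it is within a factor $1.1$ of $b^{-2}$.
- For $x$ in a generation other than $j$, it is zero, because $x-e_j$ is outside the support.
- For $x$ in generation $j$, it equals $bR$ if $x_j=1$, equals $1/b$ if $x_j$ is even, and equals $b/q$ if $x_j\ge3$ is odd.

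Thus every nonzero ratio is within a factor $10/9$ of one of $1,b^{-2},bR,b^{-1},b$. These are powers of ten, and $4\cdot10/9<10$. By (4), a ratio in $(\beta/4,4\beta)$ therefore identifies both the component and the case in this list. The value of $F(x+e_{j'})/F(x)$ then follows from
$$g(1)=\frac1{bR},\qquad\frac{g(2r)}{g(2r-1)}=b,\qquad\frac{g(2r+1)}{g(2r)}=\frac qb.\qquad\square$$

**Proof of Lemma 4.** Let $t=(-1,\dots,-1)$. The three distinct sites $t-e_j$, $t$ and $t+e_{j'}$ belong to $W$. Consider the boxes
$$B^-=\{w:\ \beta/2<w_{t-e_j}\le4\beta,\ \ 1<w_t\le2,\ \ w_{t+e_{j'}}\le\gamma\},$$
$$B^+=\{w:\ \beta/2<w_{t-e_j}\le4\beta,\ \ 1<w_t\le2,\ \ w_{t+e_{j'}}>2\gamma\}.$$
On both, $w_{t-e_j}/w_t\in(\beta/4,4\beta)$ and $w_{t+e_{j'}}\ne\gamma w_t$. By (2), (5) and Lemma 3, $\mu_X(B^\pm)=0$. Write $\mu_a$ for the exponent measure of $Y^{a,0}$. Lemma 1(c) gives
$$\mu_a(B^-)+\mu_a(B^+)\le\frac{2^{d+1}\delta}{\min\{\beta/2,1,\gamma\}}. \tag{6}$$

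On the other hand, (2) reads
$$\mu_a(B)=\sum_s\operatorname{Leb}\{z>0:\ a(s+\cdot)/z\in B\}. \tag{7}$$
Take $x\in P(j,\beta)$, put $s=x-t$, and let $y=a(x+e_{j'})/(\gamma a(x))$. For $z\in[a(x)/2,a(x))$, the vector $a(s+\cdot)/z$ satisfies the first two conditions defining $B^\pm$. It lies in $B^-$ if $z\ge y\,a(x)$, and in $B^+$ if $z<y\,a(x)/2$. Hence $x$ contributes at least $\frac12a(x)\min\{1,|y-1|\}$ to the left side of (6).

Finally, the minimum in (6) is at least $1/(b^2R)$ for a starting rule, and at least $1/(2b)$ for a continuing rule. □

**Proof of Lemma 5.** For $w\in\mathbb R_+^W$, let $\tilde w$ be obtained by dividing $w_0$ by $b^2$ and keeping the other coordinates. If $\tilde w\in(1/2,2]^W$, then $w_{-e_1}/w_0\in(b^{-2}/4,4b^{-2})$. By Lemma 3, only the selected component and the translate $s=0$ contribute to $\mu_X$ in this region. Thus, for Borel $D\subset(1/2,2]^W$,
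$$\mu_X\{\tilde w\in D\}=\frac{p}{E|F|_1}\int_0^{2.2}P(\zeta/z\in D)\,dz\le C\operatorname{Leb}(D). \tag{8}$$
For $D_0=(1,2]^W$, the probability in (8) equals one when $0.55\le z<1$. Hence $\mu_X\{\tilde w\in D_0\}\ge cp/b^2$.

Let $S_0$ be the set of sites $s$ such that, for some $z>0$, the vector $w=a(s+\cdot)/z$ satisfies $\tilde w\in D_0$. Then $S_0\subset P_0$, and every such $z$ lies in $[a(s)/(2b^2),a(s)/b^2)$. By (7) and Lemma 1(c),
$$M(S_0)/b^2\ge\mu_a\{\tilde w\in D_0\}\ge cp/b^2-2^d\delta.$$
This is the first assertion.

Now fix $s\in S_0$, a corresponding value $z_0$, and the resulting point $y=\tilde w\in D_0$. Let $h=R^{-1/d}/2$ and $D=\prod_t(y_t-h,y_t]\subset(1/2,2]^W$. For $z_0\le z\le z_0(1+h/2)$, the point $yz_0/z$ lies in $D$. By (7), (8) and Lemma 1(c),
$$\frac{a(s)h}{4b^2}\le\frac{z_0h}{2}\le\mu_a\{\tilde w\in D\}\le Ch^d+2^{d+1}\delta\le\frac CR.$$
This is the second assertion. □

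**Proof of Lemma 6.** Write $e=e_j$. For $x\in S$ and $i\ge1$, define $\theta_i(x)$, as long as $a(x+(i-1)e)>0$, by
$$\frac{a(x+ie)}{g(i)}=\{1+\theta_i(x)\}\,\frac{a(x+(i-1)e)}{g(i-1)}.$$
Let $S'=\{x\in S:|\theta_1(x)|\le1/4\}$. Lemma 4, applied to the starting rule with $j'=j$, gives
$$M(S\setminus S')\le Cb^2R\delta. \tag{9}$$

For $x\in S'$, let $\tau(x)$ be the least $i\ge2$ with $|\theta_2(x)|+\dots+|\theta_i(x)|>1/4$. It exists because $\theta_i(x)=-1$ at the first zero coefficient. Call the sites $x+ie$, $1\le i<\tau(x)$, the *run* of $x$.

Along the run, $|\theta_1(x)|+\dots+|\theta_i(x)|\le1/2$. Therefore
$$\tfrac12\,a(x)g(i)\le a(x+ie)\le2\,a(x)g(i),\qquad1\le i<\tau(x). \tag{10}$$
Moreover, $a(x+(i-1)e)/a(x+ie)$ is within a factor $4/3$ of $g(i-1)/g(i)$. Since $(4/3)(10/9)<2$, it follows that
$$x+ie\in\begin{cases}P(j,bR),&i=1,\\ P(j,1/b),&i\text{ even},\\ P(j,b),&i\ge3\text{ odd}.\end{cases} \tag{11}$$
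In each case, $\theta_{i+1}(x)$ is exactly the relative defect at $x+ie$ of the corresponding continuing rule.

The runs of distinct points of $S'$ are disjoint. Otherwise the first site of one run would be a later site of the other. This contradicts (11), because the three sets there are disjoint.

We may therefore add the bounds of Lemma 4 for the three continuing rules in direction $j$, and obtain
$$\sum_{x\in S'}\ \sum_{1\le i<\tau(x)}a(x+ie)\min\{1,|\theta_{i+1}(x)|\}\le Cb\delta.$$
Since $q^{R-1}\ge1/3$, we have $g(i)\ge1/(3bR)$ for $1\le i\le2R$. If $\tau(x)\le2R$, then (10) and the definition of $\tau(x)$ show that the inner sum is at least $a(x)/(24bR)$. Hence
$$M(\{x\in S':\tau(x)\le2R\})\le Cb^2R\delta. \tag{12}$$

Set
$$S^+=\{x+2re:\ x\in S',\ \tau(x)>2R,\ 1\le r\le R\}.$$
These sites are distinct, and they belong to $P_j$ by (11). By (10),
$$\frac{a(x)}{6R}\le a(x+2re)\le\frac{2a(x)}R.$$
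Together with (9) and (12), this proves both assertions. □

**Proof of Proposition 1.** Put $\delta_\alpha=\|\sigma_X-\sigma_{a,\alpha}\|$. For $c_0$ small enough, Lemma 1(b) gives $\delta_\alpha\le4d\,\Delta(X,Y^{a,\alpha})\le1$. We first show that
$$\delta=\|\sigma_X-\sigma_a\|\le Cb^2p^{-2}\delta_\alpha. \tag{13}$$
Only the case $\alpha>0$ needs proof.

Restrict the scale functions to $u_{-e_1}=1$ and $u_0=v$, with all other coordinates zero. Denote the restrictions of $\sigma_X$ and $\sigma_{a,\alpha}$ by $\phi_X(v)$ and $\phi(v)$. In (5), the translates $s=2re_1$, $r\ge1$, of the selected component contribute $m\max\{1/b,v\}$ to $\phi_X$, where
$$m=\frac{p\,EF(0)}{E|F|_1}\in[cp,1].$$
All other terms are convex in $v$. For $0<h\le1/(2b)$, it follows that
$$\phi_X(1/b+h)-2\phi_X(1/b)+\phi_X(1/b-h)\ge mh.$$

Each nonzero term of $\phi$ has the form $\psi(v)=\{x^{1/\alpha}+(yv)^{1/\alpha}\}^\alpha$, and
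$$\psi''(v)=\Big(\frac1\alpha-1\Big)\frac{\psi(v)}{v^2}\,\frac{x^{1/\alpha}(yv)^{1/\alpha}}{\{x^{1/\alpha}+(yv)^{1/\alpha}\}^2}\le\frac{\psi(v)}{4\alpha v^2}.$$
Since $\phi(1)\le2+\delta_\alpha\le3$, we get $\phi''\le3b^2/\alpha$ on $[1/(2b),1]$. Comparing second differences gives
$$mh\le3b^2h^2/\alpha+4\delta_\alpha.$$
The choice $h=m\alpha/(6b^2)$ yields $\alpha\le48b^2\delta_\alpha/m^2$. As $|a|_1\le1+\delta_\alpha\le2$, inequality (3) proves (13).

By (13) and the hypothesis, $b^2R\delta\le Cc_0p$. In particular, $\delta\le1/R$ for small $c_0$. Take $S_0$ from Lemma 5, and apply Lemma 6 for $j=1,\dots,k$ in turn. The final set $S_k$ satisfies
$$M(S_k)\ge cp-Cb^2R\delta,\qquad A(S_k)\le Cb^2R^{-\kappa}.$$
For $c_0$ small enough, $M(S_k)\ge cp/2$. The result follows from $\#a\ge M(S_k)/A(S_k)$. □

**Proof of Theorem 1.** We use Richter's theorem [10]; see also Bayer and Teichmann [1]. It states that, given a probability measure and $N$ integrable real functions, some probability measure with at most $N+1$ atoms gives these functions the same integrals.

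We start with the usual truncation to a large block. Let $L=\lceil1/\varepsilon\rceil+\max_jn_j$ and $\Lambda=\{1,\dots,L\}^k$. The spectral measure of $X_\Lambda$ on the $\ell_1$ simplex has mass $L^k$. Divide it by $L^k$ to obtain a probability measure $\lambda$. Regard each point $f$ of this simplex as a filter, equal to zero outside $\Lambda$. By stationarity,
$$\bar\sigma(u):=\int\sigma_f(u)\,\lambda(df)=L^{-k}\sum_s\sigma_X\big(u\,1_{W\cap(\Lambda-s)}\big).$$
There are $\prod_j(L-n_j+1)$ translates of $W$ contained in $\Lambda$, and $\prod_j(L+n_j-1)$ that meet $\Lambda$. Hence $\|\bar\sigma-\sigma_X\|\le C/L\le C\varepsilon$.

Let $\nu_f$ be the spectral measure of $\sigma_f$ on the simplex of $\mathbb R^W_+$. It assigns mass $|w|_1$ to $w/|w|_1$ for each nonzero vector $w=(f(s+t))_{t\in W}$, and has total mass $d$. Apply Lemma 2 with
$$Q=[0,1]^W,\qquad\nu=\int\nu_f\,\lambda(df),\qquad\eta=\varepsilon.$$
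For the resulting test functions $\varphi$, apply Richter's theorem to $\lambda$ and the maps $f\mapsto\int\varphi\,d\nu_f$. We obtain $N\le C\varepsilon^{-(1-1/d)}$ filters $f_i$ supported in $\Lambda$, and weights $\lambda_i$ summing to one, such that
$$\Big\|\sum_{i=1}^N\lambda_i\sigma_{f_i}-\bar\sigma\Big\|\le\varepsilon.$$

Place translates of the arrays $\lambda_if_i$ on a grid of spacing $2L$, inside a cube of side $2L\lceil N^{1/k}\rceil$, and let $a$ be their sum. No translate of $W$ meets two of the arrays, so $\sigma_a=\sum_i\lambda_i\sigma_{f_i}$. Also $|a|_1=1$, and the cube has at most $CNL^k\le C\varepsilon^{-\kappa}$ sites.

By (3) and Lemma 1(a), $\Delta(X,Y^{a,\alpha})\le C(\varepsilon+\alpha)$. It remains to replace $\varepsilon$ by a small constant multiple of itself. □

**Proof of Theorem 2.** Take a single component, with $p=1$ and $b=10$. Let $R$ be the largest power of ten not exceeding $10^{-4}c_0/\varepsilon$. For small $\varepsilon$, we have $R\ge10$, so (4) holds. Since $R\ge c/\varepsilon$, Proposition 1 gives the result. □

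**Proof of Theorem 3.** The base-ten logarithms of $b_i^{-2}$, $b_i^{-1}$, $b_i$ and $b_iR_i$ are
$$-(4i-2),\qquad-(2i-1),\qquad2i-1,\qquad2i^2+2i-2.$$
Sign and parity separate these four sequences, and each is strictly monotone. Thus (4) holds.

The thresholds $\varepsilon_i=c_0p_i^3/(b_i^4R_i)$ decrease to zero. For small $\varepsilon$, choose $i$ with $\varepsilon_{i+1}<\varepsilon\le\varepsilon_i$. Then $\log(1/\varepsilon)=2i^2\log10+O(i)$. Proposition 1, applied to component $i$, gives
$$\log\#a\ge2\kappa i^2\log10-Ci\ge\kappa\log(1/\varepsilon)-C\sqrt{\log(1/\varepsilon)}.\qquad\square$$

**Proof of Theorem 4.** (a) By (3) and Lemma 1(a), it suffices to treat $\varepsilon=2^{-J}$ and find a filter of length at most $C/\varepsilon$ with $|a|_1=1$ and $\|\sigma_X-\sigma_a\|\le C\varepsilon$.

*Upward and downward steps.* Write points of $\mathbb R_+^W$ as $(w,w')$, and let $\nu$ be the spectral measure of $X_W$. Define two measures on $[1,\infty)$:

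- $U_1$ is the image of $(w'-w)_+\,\nu$ under $w'/(w'-w)$;
- $U_2$ is the image of $(w-w')_+\,\nu$ under $w/(w-w')$.

With $f_\lambda(y)=(1-\lambda y)_+$ for $0\le\lambda\le1$, we have
$$\sigma_X(1,1-\lambda)=1+\int f_\lambda\,dU_1,\qquad\sigma_X(1-\lambda,1)=1+\int f_\lambda\,dU_2. \tag{14}$$
The margins are equal, so $U_1$ and $U_2$ have the same mass $V$. Let $y_1,y_2$ be their nondecreasing right-continuous quantile functions on $[0,V)$. Then
$$\int_0^V(y_1+y_2-1)\,dv=\int_{w\ne w'}w\,d\nu\le1. \tag{15}$$

For a filter $a$, define $U_1^a$ and $U_2^a$ in the same way, with $\nu$ replaced by the sum of unit masses at the pairs $(a(t-1),a(t))$. Then (14) holds for $\sigma_a$, with $|a|_1$ in place of the constant $1$.

Say that $a$ *represents* $I\subset[0,V)$ with error $\eta$ if, for $i=1,2$ and all $\lambda\in[0,1]$,
$$\Big|\int f_\lambda\,dU_i^a-\int_If_\lambda(y_i)\,dv\Big|\le\eta,\qquad|a|_1\le\int_I(y_1+y_2-1)\,dv+\eta.$$
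Filters representing disjoint sets can be concatenated, with a zero between them, and the errors add. We partition $[0,V)$ into the intervals
$$I_*=\{\min(y_1,y_2)\ge2\},\qquad I_j=\{\min(y_1,y_2)<2,\ \ 2^j\le\max(y_1,y_2)<2^{j+1}\}\quad(j\ge0),$$
and ignore any that are empty.

*The intervals $I_j$.* By (15), $I_j$ has length at most $2^{-j}$. Omitting all those with $j>J$ causes an error of at most $\varepsilon$.

For $j\le J$, put $K=2^{J-j}$ and $N=\lceil K^{3/4}\rceil$. On $I_j$, each $y_i$ is monotone and takes values in $[1,2)\cup[2^j,2^{j+1})$. So $I_j$ splits into at most $CN$ intervals, each of length at most $2^{-j}/N$, on which each $y_i$ varies by a factor of at most $1+1/N$.

For one such interval, of length $l>0$, let $\bar y_i$ be the mean of $y_i$ on it. Consider the sequence equal to
$$l\,(1-1/\bar y_1)^{-t}\ \ (t<0),\qquad l\ \ (t=0),\qquad l\,(1-1/\bar y_2)^{t}\ \ (t>0).$$
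Its sum is $l(\bar y_1+\bar y_2-1)$, and its measure $U_i$ is a mass $l$ at $\bar y_i$.

For given $i$ and $\lambda$, replacing $y_i$ by its mean causes an error only if $\lambda y_i-1$ takes both signs on the interval. By monotonicity, this happens on at most one interval, and there $0\le f_\lambda(y_i)\le1/N$. The error is thus at most $2^{-j}N^{-2}\le\varepsilon K^{-1/2}$.

Truncate each sequence to $|t|\le\lceil2^{j+2}\log(2K)\rceil$. This decreases its sum and changes the integrals of $f_\lambda$ by at most $l(2K)^{-2}$. Consequently $I_j$ is represented with error at most $2\varepsilon K^{-1/2}$ by a filter of length at most $C\varepsilon^{-1}K^{-1/4}\log(2K)$. Summing over $K=1,2,4,\dots$ gives total error at most $C\varepsilon$ and total length at most $C/\varepsilon$.

*The interval $I_*=[v_*,V)$.* Start with the coefficient $\varepsilon$ and two counters $v_1=v_2=v_*$. Given the current coefficient $x$, define the next one as follows.

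- If $x\le\varepsilon$, take $x/(1-1/y_1(v_1))$ and add the increment to $v_1$.
- If $x>\varepsilon$, take $x(1-1/y_2(v_2))$ and add the decrement to $v_2$.

Stop just before a counter would reach or exceed $V$.

Since $y_i\ge2$, all coefficients lie in $(\varepsilon/2,2\varepsilon]$ and all steps have size at most $\varepsilon$. The coefficient at the start of a step equals the step size times $y_1(v_1)-1$ for an upward step, and times $y_2(v_2)$ for a downward step. By monotonicity, these coefficients sum to at most $\int_{I_*}(y_1+y_2-1)\,dv\le1$. Hence the procedure stops after at most $2/\varepsilon$ steps.

At all times $v_1-v_2=x-\varepsilon$, so both counters end within $2\varepsilon$ of $V$. Apart from the first step from zero and the last step to zero, $\int f_\lambda\,dU_i^a$ is a left Riemann sum of mesh at most $\varepsilon$ for $f_\lambda(y_i)$. This function is monotone with values in $[0,1]$. So $I_*$ is represented with error at most $C\varepsilon$.

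*Conclusion.* Concatenate all these filters. By (15), the result has $|a|_1\le1+C\varepsilon$. If $|a|_1<1$, append a separate block of $1/\varepsilon$ equal coefficients with sum $1-|a|_1$. This changes each $\int f_\lambda\,dU_i^a$ by at most $\varepsilon$. Finally, divide the filter by its sum, which now lies in $[1,1+C\varepsilon]$. By (14) and homogeneity, $\|\sigma_X-\sigma_a\|\le C\varepsilon$.

(b) Here $\sigma_X(1,1)=\sigma_X(1,0)=1$. Lemma 1(b) gives $\|\sigma_X-\sigma_{a,\alpha}\|\le8\varepsilon\le1/2$, so $|a|_1\ge1/2$. Therefore
$$16\varepsilon\ge\sigma_{a,\alpha}(1,1)-\sigma_{a,\alpha}(1,0)\ge\sum_t\{a(t)-a(t-1)\}_+\ge\max_ta(t)\ge\frac1{2\,\#a}.\qquad\square$$
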